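# Convergence of the RKHS Embedding Method Away from a Closed Orbit in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reproducing kernel Hilbert space (RKHS) embedding method estimates an unknown function in a differential equation from one trajectory. Existing rates of convergence hold on the manifold that contains the trajectory. This paper asks when a closed orbit in the plane determines the function everywhere, for native spaces of entire functions. For the system $\dot x_1=x_2+f(x_1)$, $\dot x_2=-x_1$ with polynomial $f$, we prove that a closed orbit lies in the zero set of a nonzero entire function if and only if $f$ is even and of degree at most four. In all other cases, including the van der Pol cycle, kernel interpolation at any $n$ distinct points of the orbit has error $O(e^{-cn^\alpha})$, for some $\alpha>0$, on every compact subset of the plane. If $f$ belongs to the native space, the estimator driven by the orbit attains this rate after a time exponential in $n$. The same rates hold for Baire generic nonlinearities $f(x_1,x_2)$ when the polynomials are dense in the native space.

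## I. Introduction

A model identified from data is often used at states that were never observed. The difficulty is acute for an oscillator in steady operation. Its data lie on a curve, while its response to a perturbation depends on the vector field off that curve.

The RKHS embedding method [1] treats the unknown function $f$ in $\dot x=A_0x+Bf(x)$ as an element of a native space $H_X$ and updates an estimate of it along the trajectory. Guo, Paruchuri and Kurdila [2] bound the error of its finite dimensional approximations on an invariant manifold $\Omega$. The persistence of excitation results in [3], [4] likewise control the error on the excited set. Behind this restriction is the splitting $H_X=H_\Omega\oplus V_\Omega$, in which $V_\Omega$ consists of the functions that vanish on $\Omega$. The estimator cannot see $V_\Omega$.

The example in [2] is a closed orbit of the Liénard system
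$$\dot x_1=x_2+f(x_1),\qquad \dot x_2=-x_1,\tag{1}$$
with $f=x_1^2$. The Matérn spaces used there contain bump functions, so $V_\Omega\ne\{0\}$. A Gaussian kernel would not help, because the orbit lies in a level set of the entire first integral $(x_2+x_1^2-\frac12)e^{2x_2}$. We ask whether this is typical. *Can a single closed orbit have $V_\Omega=\{0\}$, and if so, how fast does the estimator converge away from it?*

We show that the example is exceptional. Theorem 1 classifies the closed orbits of (1) for all polynomials $f$, and Theorem 2 treats generic nonlinearities of two variables. Theorem 3 gives the resulting error bounds for entire kernels. In terms of the fill distance $h$ of the centers in the curve, the interpolation error on any compact subset of the plane is $O(\exp(-ch^{-\alpha}))$.

The closest identifiability result known to us is that of Shumaylov et al. [5]. They identify real analytic vector fields from chaotic attractors of sufficiently large Hausdorff dimension, a criterion that does not cover data confined to a closed orbit. Odani [6] proved that the van der Pol cycle, and the orbits of many other Liénard systems, are not algebraic. Theorem 1 extends this for (1) from polynomials to entire functions and makes it quantitative. Earlier quantitative estimates on transcendental curves and trajectories [7]–[9] concern polynomials. Brunella [10] studies transcendental complex trajectories that have a planar isolated end. We make no assumption on ends.

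Our proof continues the orbit to complex time and uses holonomy at infinity, as in the density theorem of Khudai-Verenov and Ilyashenko (see [11]). That theorem assumes nondegenerate singular points at infinity, which our systems do not have. Two other ideas are borrowed. Commutative holonomy produces a closed one-form, as in [12]. Iterates of noncommuting germs approximate flows and produce contractions, as in the work of Shcherbakov, Nakai [13], and Belliart, Liousse and Loray [14]. We prove the versions that we need.

### A. Notations

Throughout, $X=\mathbb R^2$. The closed ball of radius $R$ about the origin of $\mathbb C^2$ is $\mathbb B_R$, and $|g|_S=\sup_S|g|$. The positive constants $C,c$ may change from line to line. An *orbit arc* is the image of a nondegenerate compact time interval under a nonconstant real solution. In particular, a closed orbit is an orbit arc.

## II. Problem Setup

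### A. Reproducing Kernel Hilbert Spaces

Let $\mathfrak K$ be the kernel of $H_X$. Let $H_\Omega$ be the closed span of $\{\mathfrak K_x:x\in\Omega\}$, with orthogonal projection $\mathbf P_\Omega$ and orthogonal complement $V_\Omega$. We call $\mathfrak K$ *entire* if every $g\in H_X$ extends to an entire function on $\mathbb C^2$, with $|g|_{\mathbb B_R}\le C_R\|g\|_{H_X}$ for all $R$.

The exponential kernel $\exp(x^Ty/l^2)$ is entire. Its norm is
$$\Big\|\sum_\beta g_\beta x^\beta\Big\|_{H_X}^2=\sum_\beta \beta!\,l^{2|\beta|}g_\beta^2,\tag{2}$$
so the polynomials form a dense subspace. The Gaussian kernel $\exp(-\|x-y\|^2/2l^2)$ is also entire. Multiplication by $\exp(-\|x\|^2/2l^2)$ maps the space (2) isometrically onto its native space [15].

**Definition 1.** A compact set $\Omega\subset X$ is *determining*, with exponent $\alpha\in(0,1)$, if for every $r>0$ there are $R,C,c>0$ such that
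$$|g|_{\mathbb B_R}\le1,\quad |g|_\Omega\le e^{-T}\quad\Longrightarrow\quad |g|_{\mathbb B_r}\le Ce^{-cT^\alpha}\tag{3}$$
for all entire $g$ and all $T\ge0$.

Letting $T\to\infty$ shows that no nonzero entire function vanishes on a determining set. Hence $H_\Omega=H_X$ for every entire kernel.

### B. RKHS Embedded Estimator

The system is
$$\dot x=A_0x+Bf(x),\tag{4}$$
where the pair $A_0\in\mathbb R^{2\times2}$, $B\in\mathbb R^2$ is known and controllable. Choose a Hurwitz matrix $A$, a gain $\gamma>0$, and positive definite $P,Q$ with $A^TP+PA=-Q$. For a set $\Omega_n$ of $n$ distinct centers, the estimator of [2] is
$$\begin{aligned}\dot{\hat x}_n&=A\hat x_n+(A_0-A)x+B\,\mathcal E_{x(t)}\hat f_n,\\ \dot{\hat f}_n&=\gamma\,\mathbf P_{\Omega_n}\mathfrak K_{x(t)}\,B^TP(x-\hat x_n),\end{aligned}\tag{5}$$
with initial value $(\hat x_0,\mathbf P_{\Omega_n}\hat f_0)$. Here $\mathcal E_x$ is evaluation at $x$. Replacing $\mathbf P_{\Omega_n}$ by the identity gives the infinite dimensional estimate $\hat f(t)$.

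### C. Complex Leaves and Holonomy

By controllability, a linear change of coordinates puts (4) in the form
$$\dot x_1=\ell(x)+f(x),\qquad\dot x_2=-x_1,\tag{6}$$
with $\ell$ linear. If $f$ is entire, (6) has a local flow $\Phi^s$ on $\mathbb C^2$ in complex time $s$. A point is *regular* if it is not an equilibrium. Its *leaf* is the set of points reached from it along paths in complex time.

Let $\Lambda$ be the set of regular points of the complex line $x_1=0$. The flow is transverse to $\Lambda$. A holomorphic map $\varphi$ between open subsets of $\Lambda$ is a *holonomy map* if $y$ is joined to $\varphi(y)$ by a path in a leaf, and these paths depend continuously on $y$ and have locally bounded length. Compositions of holonomy maps are holonomy maps.

**Definition 2.** A regular point is *branching* if there are a closed disc $D=\{|\zeta|\le1\}$ in a holomorphic chart of $\Lambda$ and holonomy maps $\varphi_\pm$, injective near $D$, such that
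$$\varphi_\pm(D)\subset\{|\zeta\mp\tfrac12|<\tfrac14\}$$
and the leaf of the point meets the interior of $D$.

## III. Main Results

### A. Propagation of Smallness along a Leaf

Given a compact set $\mathcal C\subset\mathbb C^2$, choose $\tau,R>0$ so that $\Phi^s(\mathcal C)$ is defined and lies in $\mathbb B_R$ for $|s|\le4\tau$. For entire $g$ with $|g|_{\mathbb B_R}\le1$, put
$$M(y)=\max_{|s|\le\tau}|g(\Phi^sy)|,\qquad y\in\mathcal C.$$
The three circles theorem gives $|g(\Phi^sy)|\le M(y)^{1/2}$ for $|s|\le2\tau$. By iteration,
$$M(y')\le M(y)^{2^{-k}}\tag{7}$$
whenever $y$ and $y'$ are joined in $\mathcal C$ by a path in a leaf with $\int|ds|\le k\tau$.

**Lemma 1.** *Let $f$ be entire and let $y_0$ be a branching point of (6).*

*(a) Every orbit arc containing $y_0$ is determining.*

*(b) There are $R,\delta>0$ such that every $y$ with $\|y-y_0\|<\delta$ is branching for every entire nonlinearity $f_1$ with $|f_1-f|_{\mathbb B_R}<\delta$.*

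*Proof.* (a) Let $\zeta_0$ be a point of the leaf in $D$. Take $\mathcal C$ to contain the arc $\Omega$, a path in the leaf from $y_0$ to $\zeta_0$, and the paths that define $\varphi_\pm$ on $D$. Suppose that $|g|_{\mathbb B_R}\le1$ and $|g|_\Omega\le e^{-T}$.

The function $s\mapsto g(\Phi^sy_0)$ is bounded by $e^{-T}$ on a fixed real segment. The two constants theorem gives $M(y_0)\le e^{-cT}$. By (7), there are $c_0>0$ and $\theta\in(0,1)$, independent of $g$, such that
$$M(\zeta_0)\le e^{-c_0T},\qquad M(\varphi_\pm(\zeta))\le M(\zeta)^\theta\quad(\zeta\in D).$$

Apply all $N=2^k$ words of length $k\ge1$ in $\varphi_\pm$ to $\zeta_0$. The resulting points lie in $|\zeta|\le3/4$, and $M\le\exp(-c_0T\theta^k)$ at each of them. By injectivity there is $\sigma\in(0,1/2]$ with $|\varphi_\pm(\zeta)-\varphi_\pm(\zeta')|\ge\sigma|\zeta-\zeta'|$ on $D$. Looking at the outermost letter in which two words differ shows that the points are at least $\sigma^k$ apart.

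Fix $|s|\le\tau$, and let $L$ be the Lagrange polynomial of $g_s(\zeta)=g(\Phi^s\zeta)$ at these points. Then
$$|L|_D\le\Delta:=N(2\sigma^{-k})^N e^{-c_0T\theta^k}\le\exp(C_14^k-c_0T\theta^k).$$
The function $g_s-L$ vanishes at the $N$ points. Each corresponding Blaschke factor has modulus at most $24/25$ on $|\zeta|\le3/4$. On that disc we therefore have
$$|g_s|\le(24/25)^N+2\Delta.$$

For large $T$, take the largest $k$ with $(C_1+1)4^k\le c_0T\theta^k$. Then $\Delta\le e^{-4^k}$ and
$$N\ge cT^\alpha,\qquad \alpha=\frac{\log2}{\log(4/\theta)}.$$
Thus $|g|\le Ce^{-cT^\alpha}$ on $\{\Phi^s\zeta:|s|\le\tau,\ |\zeta|\le3/4\}$. By transversality, this set contains a ball of $\mathbb C^2$. Given $r$, enlarge $R$ and apply the three circles theorem on each complex line through the center of that ball. This proves (3) with the same $\alpha$. Bounded values of $T$ are covered by enlarging $C$.

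(b) The path from $y_0$ to $\zeta_0$ and the paths that define $\varphi_\pm$ on a slightly larger disc lie in a compact set. Follow the perturbed field along the same paths in complex time, and then for the short additional time needed to return to $\Lambda$. This gives a point close to $\zeta_0$ and holonomy maps uniformly close to $\varphi_\pm$ on the larger disc. The conditions of Definition 2 persist. ∎

### B. Holonomy at Infinity

We now find branching points for the complex systems
$$\dot u=-F(u,v),\quad\dot v=-u,\qquad F=u^q-v^m+\sum_{mi+qj<mq}c_{ij}u^iv^j,\tag{8}$$
where $q\ge3$, $m\ge1$ and $\gcd(m,q)=1$. The leaves satisfy $\vartheta:=u\,du-F\,dv=0$. For large $v$ we use the variables
$$u=\xi z^{-m},\qquad v=z^{-q}.$$
Put $p=m(q-2)+q$ and
$$F_z(\xi,\eta)=z^{mq}F(\xi z^{-m},\eta z^{-q}),\qquad F_z(\xi)=F_z(\xi,1).$$
The difference $F_z(\xi,\eta)-(\xi^q-\eta^m)$ is a polynomial that is divisible by $z$ and has degree less than $q$ in $\xi$.

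**Lemma 2.** *Every leaf of (8) meets the line $u=0$ in an unbounded set.*

*Proof.* In the coordinate $w=1/u$, the leaves satisfy
$$\frac{dv}{dw}=-\frac{w^{q-3}}{w^qF(1/w,v)},\qquad w^qF(1/w,v)=1+O(w).\tag{9}$$
They therefore extend regularly across $u=\infty$ in $\mathcal M=\mathbb P^1\times\mathbb C$. Each extended leaf meets $u=\infty$ in a discrete subset of the leaf, so the extension does not join distinct leaves. The singular set $\Sigma=\{u=0,\ F(0,v)=0\}$ is finite. We use the following fact twice.

$(*)$ *The coordinate $v$ is unbounded on every nonempty union of leaves $Y$ that is closed in $\mathcal M\setminus\Sigma$.*

Indeed, otherwise $Y\cup\Sigma$ is compact. The function $F(0,v)$ vanishes on $\Sigma$ and is nonconstant on each leaf. Its modulus would attain a maximum at a point of a leaf, which is impossible.

Suppose now that a leaf meets $u=0$ in a bounded, possibly empty, set. Let $Y$ be its closure in $\mathcal M\setminus\Sigma$.

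*Step 1: On $Y$, $\xi^q\to1$ uniformly as $z\to0$.* Consider a point of the leaf with coordinates $(\xi_0,z)$ and $|\xi_0^q-1|\ge\delta$. Keep $z$ fixed and write $u=\xi z^{-m}$, $v=\eta z^{-q}$. Along the leaf,
$$d\eta/d\xi=z^p\xi/F_z(\xi,\eta),\qquad\eta(\xi_0)=1.$$
Join $\xi_0$ to $0$ by a segment, with detours around small discs centered at the $q$th roots of unity. On this path,
$$|\xi^q-1|\ge c_\delta(1+|\xi|)^q,\qquad\int|\xi|(1+|\xi|)^{-q}|d\xi|\le C.$$
For small $z$ it follows that $\eta=1+O(z^p)$ along the path, uniformly in $\xi_0$. The leaf then meets $u=0$ at a point with $|v|\ge|z|^{-q}/2$. This is impossible for small $z$. The claim follows for the leaf, and hence for $Y$.

*Step 2: For large $|v|$, the set $Y$ is a single curve.* Since $\gcd(m,q)=1$, each point of $Y$ with large $|v|$ has exactly one representation $(\xi,z)$ with $\xi$ near $1$. By Step 1, the solution of $du/dv=F/u$ through it continues along every path in a punctured disc $0<|z|<\rho$, and $\xi\to1$ as $z\to0$.

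Along any two such solutions and the segment between them, $\partial_u(F/u)=qz^{-m(q-2)}(1+o(1))$. Hence
$$\frac{d}{dz}(u_1-u_2)=-q^2z^{-p-1}(1+o(1))\,(u_1-u_2).$$
If $u_1\ne u_2$, their difference grows at least like $\exp(cz^{-p})$ as $z\downarrow0$ on the real axis. But both are $O(z^{-m})$. So there is at most one solution, and by $(*)$ there is exactly one. It is a single valued holomorphic function $\xi(z)$, with $\xi(0)=1$.

*Step 3: $Y$ is an analytic curve.* In a flow box, $Y$ is the product of a disc and a closed transverse set. The accumulation points of these transverse sets define a union of leaves that is closed in $\mathcal M\setminus\Sigma$. By Step 2, $v$ is bounded on it, so it is empty by $(*)$. Thus $Y$ is an analytic curve in $\mathcal M\setminus\Sigma$. By the Remmert–Stein theorem, its closure is analytic in $\mathcal M$.

By Step 1, the part of this curve in $\mathbb C^2$ projects properly to the $u$-plane. It therefore has finitely many branches $v_1(u),\dots,v_k(u)$, and their sum is entire.

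*Step 4: The sum cannot be entire.* Near $u=\infty$, exactly $m$ branches come from Step 2. They are convergent Puiseux series asymptotic to $\omega u^{q/m}$, one for each $m$th root of unity $\omega$. The roots $\rho_j(u)$ of $F(u,\cdot)$ have the same leading terms. Factoring $F$ in the equation $F(u,v_j)=u/v_j'$ gives
$$v_j-\rho_j\sim-\frac{u}{mv_j^{m-1}v_j'}\sim-\frac{u^{2-q}}q.$$
The sum of the $\rho_j$ is a polynomial in $u$. The other $k-m$ branches are bounded. By (9), each is a constant plus $-u^{2-q}/(q-2)+O(u^{1-q})$. After subtracting a polynomial, we obtain an entire function asymptotic to
$$-\Big(\frac mq+\frac{k-m}{q-2}\Big)u^{2-q}.$$
It is nonzero and tends to zero at infinity, contrary to Liouville's theorem. ∎

In the variables $(\xi,z)$ we have
$$\vartheta=z^{-2m}\big[\xi\,d\xi+(qF_z(\xi)-m\xi^2z^p)z^{-p-1}dz\big].\tag{10}$$
Let $S=\mathbb C\setminus\{\xi^q=1\}$. Solve $\vartheta=0$ for $z$ along a loop in $S$ based at $\xi=0$. Since $z$ changes by $O(z^{p+1})$ on the way, the resulting germ is
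$$z\mapsto z-\frac{z^{p+1}}q\oint\frac{\xi\,d\xi}{F_z(\xi)}+O(z^{2p+1}).\tag{11}$$
These germs form a group $\mathcal G$. For small $z\ne0$, they locally define holonomy maps of the line $u=0$. A germ $z+cz^{k+1}+\cdots$ with $c\ne0$ is said to have *order* $k$ and *coefficient* $c$.

Write $F=\sum_{i=0}^qa_i(v)u^i$. We consider two cases.

- **(L)** $m=1$, $a_0=-v$, and $F$ is not an even quartic in $u$. Here $a_1,\dots,a_q$ are constants.
- **(G)** $q\ge5$ and $a_{q-1}=a_{q-2}=0$.

**Lemma 3.** *In cases (L) and (G), the group $\mathcal G$ contains two germs of equal order whose coefficients are linearly independent over $\mathbb R$. It also contains a germ of a different order.*

*Proof.* By (11), a loop around one root of unity $\omega$ gives a germ of order $p$ with coefficient $-2\pi i\omega^2/q^2$.

*The case $q=4$.* Here $p=6$ and $F_z=\xi^4-1+a_3z\xi^3+a_2z^2\xi^2+a_1z^3\xi$. The residue of $\xi^k/(\xi^4-1)^2$ at $\omega$ is $(k-3)\omega^{k+1}/16$. Expanding in $z$, we find that the residue of $\xi/F_z$ at its pole near $\omega$ is
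$$\frac{\omega^2}4-\frac{a_3\omega}{16}z+O(z^2).$$
If $a_3=0$, then $a_1\ne0$, and the residue is
$$\frac{\omega^2}4+\frac{a_1\omega^3}{16}z^3+O(z^4).$$
For loops enclosing $\{1,i\}$ and $\{i,-1\}$, the constant terms cancel. Both germs have order $7$ if $a_3\ne0$ and order $9$ otherwise. The ratio of their coefficients is $\pm i$. This proves the lemma for $q=4$.

*The case $q\ne4$.* The roots $1$ and $e^{2\pi i/q}$ give independent coefficients. Suppose that every germ in $\mathcal G$ other than the identity has order $p$. A commutator has no term $z^{p+1}$, so $\mathcal G$ is commutative. We derive a contradiction in three steps.

*Step 1: A formal inverse integrating factor.* A germ of order $p$ is the time one map of a unique formal vector field $\chi(z)\partial_z$ with $\chi=cz^{p+1}+\cdots$ [11]. Fix such a germ in $\mathcal G$. By uniqueness and commutativity, every element of $\mathcal G$ preserves $dz/\chi(z)$.

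Let $W(\xi,z)=z+O(z^{p+1})$ be the value at $\xi=0$ of the solution of $\vartheta=0$ through $(\xi,z)$, continued along a path in $S$. Changing the path composes $W$ with an element of $\mathcal G$. Thus $dW/\chi(W)$ is independent of the path. This form is closed and proportional to $\vartheta$. By (10), it equals $\vartheta/J$ for a formal series
$$J=\sum_{k\ge-2m}J_k(\xi)z^k,\qquad J_{-2m}=cq(\xi^q-1),$$
whose coefficients are single valued and holomorphic on $S$. Closedness means that
$$J\,\partial_uF-F\,\partial_uJ=u\,\partial_vJ.\tag{12}$$

*Step 2: $J$ is a polynomial in $u$.* In the variables $(\xi,z)$, equation (12) reads
$$J\,\partial_\xi F_z-F_z\,\partial_\xi J=-q^{-1}\xi z^p(z\partial_z+m\xi\partial_\xi)J.$$
Suppose that all coefficients before $J_k$ are polynomials of degree at most $q$. Comparing coefficients of $z^k$ gives
$$\frac d{d\xi}\Big(\frac{J_k}{\xi^q-1}\Big)=\frac{R_k}{(\xi^q-1)^2},$$
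where $R_k$ is a polynomial of degree at most $\max(2q-2,q+1)=2q-2$. A single valued primitive of the right side is rational, has at most simple poles, and is bounded at infinity. Hence $J_k$ is also a polynomial of degree at most $q$.

By induction, $J$ is a polynomial of degree $q$ in $u$ over the field $\mathbb C((z))$ of formal Laurent series. In this field, a prime denotes $d/dv$, and the *exponent* of a nonzero series is the power of $v$ in its leading term. Divide to obtain $J=UF+G$ with $\deg_uG<q$. Then $U=cq\,z^{m(q-2)}+\cdots$ has exponent
$$-m(q-2)/q\notin\mathbb Z.\tag{13}$$

*Step 3: No such polynomial exists.* Equation (12) becomes
$$G\,\partial_uF-F\,\partial_uG=u\,\partial_v(UF+G).$$
If $G\neq0$, the left side has degree $q-1+\deg_uG$. The right side has degree at most $q+1$. So $G=G_0+G_1u+G_2u^2$. With all coefficients outside their ranges set to zero, the coefficient of $u^i$ gives
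$$(i+1)a_{i+1}G_0+(i-1)a_iG_1+(i-3)a_{i-1}G_2=(a_{i-1}U+G_{i-1})'.\tag{14}$$
For $i=q+1$ this says that $G_2=U'/(q-2)$.

Let $q\ge5$. The equations for $i=q$ and $i=q-1$ show that $G_1$ and $G_0$ are constant multiples of $U'$, and that both vanish in case (G). In either case, the left side for $i=3$ equals $\lambda U'$ for a constant $\lambda$. Therefore
$$(a_2-\lambda)U+U'/(q-2)$$
is constant. But $a_2-\lambda$ is a polynomial in $v$, so by (13) this series is nonzero and has noninteger exponent. This is a contradiction.

Let $q=3$, so that case (L) holds. The equations for $i=3,2,1,0$ are
$$\begin{aligned}2G_1&=a_2U'+U'',&\qquad 3G_0+a_2G_1&=2a_1U'+G_1',\\ G_0'&=2a_2G_0+3vU'+U,& vG_1&=-a_1G_0.\end{aligned}$$
By the first two, the exponent of $G_0$ is at most that of $U'$. The first and fourth then force $a_2=0$. Hence
$$G_1=\tfrac12U'',\qquad G_0=\tfrac23a_1U'+\tfrac16U'''.$$
Differentiating the third equation and using the fourth gives $4U'=G_0''+6a_1G_0$. This is a linear relation with constant coefficients among $U'$, $U'''$ and $U^{(5)}$, in which $U^{(5)}$ has coefficient $1/6$. By (13), these three series are nonzero and have different exponents. This is again a contradiction. ∎

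**Lemma 4.** *In cases (L) and (G), every regular point of (8) is branching.*

*Proof.* By Lemma 2, the leaf of the point contains points $(0,z_j^{-q})$ with $\varepsilon_j=|z_j|\to0$. Pass to a subsequence with $z_j/\varepsilon_j\to w_*$. In the coordinate $w=z/\varepsilon_j$, a germ of order $k$ and coefficient $c$ becomes
$$w\mapsto w+\varepsilon_j^kcw^{k+1}+O(\varepsilon_j^{k+1}).$$
This is an Euler step for $\dot w=cw^{k+1}$. For real $t$, its iterate of index $\lfloor t\varepsilon_j^{-k}\rfloor$ converges to the time $t$ map of that equation, locally uniformly where the latter is defined. Negative indices refer to the inverse germ. Each step is taken at a point $z=O(\varepsilon_j)$, so the iterates are holonomy maps for large $j$.

Call a map defined near $w_*$ a *limit* if it is a locally uniform limit, as $j\to\infty$, of holonomy maps written in these coordinates. Compositions of limits are limits.

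Let $k$ be the common order of the first two germs of Lemma 3, and use $\zeta=w^{-k}$ as a coordinate near $w_*$. Their flows become translations in two independent real directions. So all small translations are limits.

The third germ, of order $k'\ne k$, gives the flow of $\dot\zeta=b(\zeta)$, where $b$ is a nonzero multiple of $\zeta^{1-k'/k}$. Since $b'$ is nonconstant, there is $\zeta_0$, as close to $\zeta_*=w_*^{-k}$ as we wish, with $\operatorname{Re}b'(\zeta_0)\ne0$. Follow this flow for a short time of the appropriate sign, and then translate the image of $\zeta_0$ back to $\zeta_0$. The result is a limit that fixes $\zeta_0$, with nonzero derivative of modulus less than one there.

For small $\rho$, some iterate $\psi$ of this limit is injective and satisfies $|\psi'|\le1/8$ on $|\zeta-\zeta_0|\le2\rho$. For large $j$, the holonomy maps that approximate $\psi\pm\rho/2$ satisfy Definition 2 in the chart $(\zeta-\zeta_0)/\rho$. The holonomy map that approximates translation by $\zeta_0-\zeta_*$ carries $z_j$ into the interior of the disc. ∎

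### C. Determining Orbits

**Theorem 1.** *Let $f(x_1)$ be a real polynomial and let $\Omega$ be a closed orbit of (1).*

*(i) If $f$ is not an even polynomial of degree at most four, then $\Omega$ is determining.*

*(ii) If $f$ is an even polynomial of degree at most four, then a nonzero entire function vanishes on $\Omega$. Moreover, $V_\Omega$ is infinite dimensional for the exponential and Gaussian kernels.*

*Proof.* (i) If $f=ax_1^2+bx_1+c$, the vector field multiplied by $e^{2ax_2}$ has divergence $be^{2ax_2}$. By Dulac's criterion, a closed orbit forces $b=0$. The hypothesis therefore implies that $q=\deg f\ge3$.

Let $f_q$ be the leading coefficient, and choose $\lambda\in\mathbb C$ with $f_q\lambda^{q-1}=-1$. The substitution $x_1=\lambda u$, $x_2+f(0)=\lambda v$ turns (1) into case (L) of (8). Lemmas 4 and 1(a) apply.

(ii) Write $f=ax_1^4+bx_1^2+c$ and fix $(y_1,y_2)\in\Omega$. Let $w_1(x_2),w_2(x_2)$ be the entire solutions of
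$$w_1'=2aw_2,\qquad w_2'=-2(x_2+c)w_1-2bw_2,$$
with $w_1(y_2)=1$ and $w_2(y_2)=y_1^2$. The function
$$g(x)=x_1^2w_1(x_2)-w_2(x_2)\tag{15}$$
is nonzero, is real on $X$, and vanishes at $(y_1,y_2)$. Along solutions of (1), differentiation gives $\dot g=2x_1(b+ax_1^2)g$. So $g$ vanishes on $\Omega$.

For $|x_2|\le R$ with $R\ge1$, the pair $(\sqrt R\,w_1,w_2)$ solves a linear system with matrix of norm $O(\sqrt R)$. Gronwall's inequality gives $|g|_{\mathbb B_R}\le\exp(CR^{3/2})$. Cauchy's estimates at radius $|\beta|^{2/3}$ then give $|g_\beta|\le C^{|\beta|}|\beta|^{-2|\beta|/3}$ for $\beta\ne0$. Hence the sum (2) converges. The same argument applies to every polynomial multiple of $g$. Multiplication by $\exp(-\|x\|^2/2l^2)$ gives the Gaussian case. ∎

The next theorem allows nonlinearities that depend on both variables and need not be polynomials.

**Theorem 2.** *Suppose that $\mathfrak K$ is entire and that the polynomials form a dense subspace of $H_X$. For each controllable pair $(A_0,B)$, there is a dense $G_\delta$ set of $f\in H_X$ for which every orbit arc of (4) is determining.*

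*Proof.* Use the coordinates (6). Let $\pi$ be a polynomial of degree at most $k$, where $k\ge1$. Put $q=k+4$, $m=k+3$ and
$$f_\varepsilon=\pi+\varepsilon(x_1^q+x_2^m),\qquad\varepsilon\ne0.$$
Choose nonzero complex $\lambda,\mu$ with $\varepsilon\mu\lambda^{q-2}=-1$ and $\varepsilon\mu^{m+1}=\lambda^2$. After taking logarithms, this is a nonsingular linear system. The substitution $x_1=\lambda u$, $x_2=\mu v$, with new time $\lambda t/\mu$, gives case (G) of (8). Since $f_\varepsilon\to\pi$ in $H_X$, Lemma 4 shows that the set $\mathcal D$ of nonlinearities for which every regular point is branching is dense.

Let $\mathcal O_j$ be the interior of the set of $f\in H_X$ for which every $y\in X$ with
$$\|y\|\le j,\qquad\|A_0y+Bf(y)\|\ge1/j$$
is branching. For $f\in\mathcal D$, apply Lemma 1(b) on the compact set defined by these inequalities with $1/(2j)$ in place of $1/j$. A finite subcover shows that $f\in\mathcal O_j$. Thus each $\mathcal O_j$ is open and dense. By Baire's theorem and Lemma 1(a), the set $\bigcap_j\mathcal O_j$ has the required properties. ∎

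### D. Error Estimates Away from the Orbit

**Theorem 3.** *Let $\mathfrak K$ be entire and $f\in H_X$. Suppose that $x(0)$ lies on a closed orbit $\Omega$ of (4) that is determining with exponent $\alpha$. For every $r>0$ there are $C,c>0$ such that, for every $n$ and every set $\Omega_n\subset\Omega$ of $n$ distinct points,*
$$|(I-\mathbf P_{\Omega_n})g|_{\mathbb B_r}\le Ce^{-cn^\alpha}\|g\|_{H_X}\qquad(g\in H_X).\tag{16}$$
*Moreover, for all initial estimates and all $t\ge1$,*
$$|f-\hat f(t)|_{\mathbb B_r}\le CE\,e^{-c(\log t)^\alpha},\tag{17}$$
$$|f-\hat f_n(t)|_{\mathbb B_r}\le CE\big(e^{-c(\log t)^\alpha}+e^{-cn^\alpha}+te^{-cn}\big),\tag{18}$$
*where $E=\|f\|_{H_X}+\|\hat f_0\|_{H_X}+\|x(0)-\hat x_0\|$.*

*Proof.* Take $\mathcal C=\Omega$ in (7). The function $g_n=(I-\mathbf P_{\Omega_n})g$ vanishes on $\Omega_n$ and has norm at most $\|g\|_{H_X}$. A fixed number of arcs $\{\Phi^sy:-\tau\le s\le\tau\}$ cover $\Omega$, so one of them contains at least $cn$ centers. The corresponding Blaschke factors of the disc $|s|\le4\tau$ have modulus at most $1/2$ on $|s|\le\tau$. Dividing by them and applying (7) along $\Omega$ gives
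$$|g_n|_\Omega\le Ce^{-cn}\|g\|_{H_X}.\tag{19}$$
Now (3) gives (16).

For the estimator, put $\tilde x=x-\hat x_n$ and $w=\mathbf P_{\Omega_n}f-\hat f_n\in H_{\Omega_n}$. Then
$$\begin{aligned}\dot{\tilde x}&=A\tilde x+B\mathcal E_{x(t)}w+B\mathcal E_{x(t)}(I-\mathbf P_{\Omega_n})f,\\ \dot w&=-\gamma\mathbf P_{\Omega_n}\mathfrak K_{x(t)}B^TP\tilde x.\end{aligned}$$
Give $e=(\tilde x,w)$ the norm $\|e\|^2=\tilde x^TP\tilde x+\gamma^{-1}\|w\|_{H_X}^2$. Solutions of the homogeneous system, obtained by dropping the term that contains $f$, satisfy
$$\frac d{dt}\|e\|^2=-\tilde x^TQ\tilde x.\tag{20}$$
By variation of constants and (19), the dropped term changes $e(t)$ by at most $CEte^{-cn}$. It remains to estimate the homogeneous solution with the same initial value. We denote it again by $e$, and divide by $E$ so that $\|e\|\le C$. All constants below are independent of $\Omega_n$.

Let $T_0$ be the period. Put $I_k=[kT_0,(k+1)T_0]$, $e_k=e(kT_0)$ and
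$$d_k=\|e_k\|^2-\|e_{k+1}\|^2=\int_{I_k}\tilde x^TQ\tilde x\,dt.$$
Since $\tilde x$ is bounded and Lipschitz, $\sup_{I_k}\|\tilde x\|\le Cd_k^{1/3}$. Since $\|\dot w\|_{H_X}\le C\|\tilde x\|$, we obtain
$$\|\tilde x(t)\|+\|e(t)-e_k\|\le Cd_k^{1/3}\qquad(t\in I_k).\tag{21}$$

The $d_k$ have bounded sum, so $d_j\le C/(k+1)$ for some $j\le k$. By periodicity, $e(t+T_0)-e(t)$ is also a homogeneous solution, and its norm is nonincreasing by (20). Consequently
$$d_k\le C\|e_{k+1}-e_k\|\le C\|e_{j+1}-e_j\|\le C(k+1)^{-1/3}.$$

Fix $t\in I_k$ and integrate the equation for $\tilde x$ over any $[s_1,s_2]\subset I_k$. By (21) and $B\ne0$,
$$\Big|\int_{s_1}^{s_2}\mathcal E_{x(s)}w(t)\,ds\Big|\le Cd_k^{1/3}.$$
The integrand is bounded and Lipschitz in $s$, because the kernel is entire. It follows that
$$|w(t)|_\Omega\le Cd_k^{1/6}\le Ct^{-1/18}.$$
Apply (3) to a constant multiple of $w(t)$, with $T=(\log t)/18$. This gives $|w(t)|_{\mathbb B_r}\le Ce^{-c(\log t)^\alpha}$.

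Adding the effect of the dropped term and the interpolation error (16) proves (18). When $\mathbf P_{\Omega_n}$ is replaced by the identity, both of these contributions vanish, and the same argument proves (17). ∎

The fill distance in the curve satisfies $2nh_{\Omega_n,\Omega}\ge\operatorname{length}(\Omega)$. Substituting this in (18) gives the following rate.

**Corollary 1.** *Under the hypotheses of Theorem 3, for every $r>0$ there are $C,c,c_1>0$ such that, at the time $t_n=e^{c_1n}$,*
$$|f-\hat f_n(t_n)|_{\mathbb B_r}\le CE\,e^{-cn^\alpha}.$$
*After decreasing $c$, the right side may be replaced by $CE\exp(-ch_{\Omega_n,\Omega}^{-\alpha})$.*

A standard dimension count shows that only the exponent in (16) can be improved for the exponential and Gaussian kernels. Given any $n\ge2$ points of the plane, some nonzero polynomial of degree $k\le\sqrt{2n}$ vanishes on them. Scale it so that its largest coefficient has modulus one. Its maximum on $\mathbb B_2$ is then at least one, and its norm in (2) is at most $C^k\sqrt{k!}$. The worst case interpolation error on $\mathbb B_2$ is therefore at least $\exp(-C\sqrt n\log n)$, wherever the centers are placed. In particular, $\alpha\le1/2$.

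## IV. Examples

Consider (1) with $f=x_1^2$, $x_1^4$ and $x_1^6$. All three systems are reversible and have a family of closed orbits around the origin. For $f=x_1^2$, formula (15) gives
$$g=x_1^2+x_2-\tfrac12-\kappa e^{-2x_2},$$
and $\kappa=-0.1$ corresponds to the orbit simulated in [2]. For $f=x_1^4$, the function $g$ is built from Airy functions. In both cases, the infinite dimensional estimator with the exponential kernel, started at $\hat x_0=x(0)$ and $\hat f_0=f+g$, keeps this wrong estimate forever. For $f=x_1^6$, the same estimator driven by any one closed orbit converges to $f$ on the whole plane, from every initial estimate.

The van der Pol oscillator is (1) with $f=\mu(x_1-x_1^3/3)$, $\mu\ne0$. Its cycle is determining, so Theorem 3 applies with the exponential kernel. Convergence on complex balls includes convergence of derivatives. The estimator therefore recovers the Floquet multiplier $\exp\int_0^{T_0}\partial_{x_1}f(x(s))\,ds$ without observing any transient.

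The Gaussian native space does not contain this $f$. However, its elements $\pi(x)\exp(-(x_1^2+x_2^2)/2l^2)$, with $\pi$ a polynomial, approximate $f$ uniformly on every $\mathbb B_R$. The van der Pol cycle is hyperbolic and persists under such an approximation. By Lemma 1, the Gaussian native space contains a nonempty open set of nonlinearities that have a determining limit cycle.

## V. Conclusions

For entire kernels, one closed orbit can generate the whole native space. This happens for every polynomial system (1) except those with an even nonlinearity of degree at most four. It also happens for generic planar systems (4) when the polynomials are dense in the native space. For $f\in H_X$, the RKHS embedded estimator then converges on every compact subset of the plane, and its approximations reach a stretched exponential rate in the number of centers.

The results assume exact state measurements, and the observation time in Corollary 1 is exponential in $n$. The exponent $\alpha$ is not computed and may be small. Its optimal value, and the extension to higher dimensional state spaces, remain open.
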